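# On Convexlike Functions of $n$ Variables, Helly-Type Theorems and Lagrange Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farkas-type theorems for convexlike functions make no use of the number of variables. In this paper we ask what that number controls. Consider, in the componentwise order, a closely convexlike, locally Lipschitz function of $n$ variables whose properly efficient values exist and are attained. We show that the solvable subsystems of every system of strict upper bounds on its components form an $n$-collapsible complex. Hence the ordinary, colorful and fractional Helly theorems hold with the same constants as for convex functions. Conversely, a closed convex upper set with a properly efficient point is generated by such a function whenever all its complexes are $n$-Leray. For an arbitrary closed convex cone $K$ and a locally Lipschitz $f$ with $f(D)+K$ closed and convex, we also locate the multipliers in the closure of the union of the low-dimensional faces of the dual cone. For problems of this kind with inequality constraints, Slater's condition and a finite optimal value, at most $n$ constraints matter.

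**Keywords:** generalized convexity, Helly-type theorems, Farkas-type theorems, Lagrangian duality.

## 1. Introduction

The Farkas-type theorem for convex inequalities in $n$ variables has two parts: an unsolvable system has a multiplier, and this multiplier needs at most $n+1$ nonzero entries (Ref. 1; Ref. 2, Section 21). The first part has been extended to convexlike functions and their relatives (Refs. 3, 4), and Frenk and Kassay (Ref. 5) organized these classes and treated cones with empty interior. In this theory the domain is an arbitrary set, and the second part has disappeared. We ask whether it can be recovered and, more generally, what the number of variables says about a convexlike function.

The classical arguments do not apply. Composition with any surjection preserves convexlikeness, so the sublevel sets may be disconnected. Carathéodory's theorem applied to gradients gives only stationarity: for the convexlike function $(x^2,-x^2)$ the weights $(0,1)$ are stationary at $0$ but are not a multiplier.

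In Section 2 we answer the question for the componentwise order. Wegner (Ref. 6) proved that nerves of convex sets in $\mathbf R^n$ are $n$-collapsible. We prove the same for closely convexlike, locally Lipschitz functions of $n$ variables which satisfy an attainment condition, and we prove a converse (Theorem 2.1). The attainment condition is automatic on compact domains. Examples show that neither it nor the Lipschitz condition can be omitted, and that the result does not reduce to the convex case in any fixed dimension. In Section 3 we treat arbitrary closed convex cones, assuming that $f(D)+K$ is closed, and in Section 4 we apply this to Lagrangian duality.

The closest extensions of Helly's theorem known to us concern good covers (see Ref. 7) and convex sets in geodesic spaces (Ref. 8). Both impose conditions on the sets in the domain, and nerves of good covers in $\mathbf R^n$ need not be $n$-collapsible (Ref. 7, Section 5). We know of no earlier bound on the support of a multiplier for convexlike functions.

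## 2. On convexlike functions of $n$ variables.

Let $D$ be a nonempty set and $K\subset\mathbf R^m$ a convex cone. As in Ref. 5, a function $f:D\to\mathbf R^m$ is *$K$-convexlike* if $f(D)+K$ is convex, and *closely $K$-convexlike* if $cl(f(D)+K)$ is convex. The three other convexlike classes of Ref. 5 lie between these two, so all five coincide when $f(D)+K$ is closed.

In this section $K=\mathbf R^m_+$ and $n\ge1$. We write $[m]=\{1,\dots,m\}$ and $e=(1,\dots,1)$, and $\mathcal H^s$ denotes Hausdorff measure.

**Definition 2.1.** For $U\subset\mathbf R^m$, let $E(U)$ be the set of *properly efficient* points, that is, the points which minimize $\lambda^Ty$ over $U$ for some $\lambda$ with positive entries. A closed convex set $U$ is called an *upper set* if $U+K=U$ and $E(U)\ne\emptyset$.

A function $f$ *generates* the set $U=cl(f(D)+K)$. We will use the regularity condition

$$\emptyset\ne E(U)\subset f(D).\tag{R}$$

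It holds if $D$ is compact and $f$ is continuous, since then $U=f(D)+K$. A closely $K$-convexlike function satisfying (R) generates an upper set.

**Definition 2.2.** For an upper set $U$ and $b\in\mathbf R^m$, let $N(b)$ be the simplicial complex of all $\sigma\subset[m]$ for which some $y\in U$ satisfies $y_i<b_i$ for every $i\in\sigma$. Such a point $y$ is called a *witness* for $\sigma$.

If $f$ generates $U$, then $\sigma\in N(b)$ exactly when the system $f_i(x)<b_i$, $i\in\sigma$, has a solution in $D$.

**Definition 2.3.** If a face with at most $n$ elements lies in a unique maximal face, the removal of all faces containing it is called an *elementary $n$-collapse*. A complex is *$n$-collapsible* if all its faces can be removed by such steps. It is *$n$-Leray* if every induced subcomplex has zero rational homology in all degrees $j\ge n$.

Every $n$-collapsible complex is $n$-Leray, but the converse fails (Refs. 6, 7).

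Our tool is an auxiliary optimization problem on an upper set $U$. Put $\varphi(y)=\sum_i\exp(y_i)$. Some linear function with positive coefficients is bounded below on $U$. Hence there is a constant $c$ with $\|y\|\le c\,(1+\max\{0,y_1,\dots,y_m\})$ on $U$. It follows that $\varphi(y)+z^Ty$ is coercive on $U$, uniformly for bounded $z$. By strict convexity the following points are well defined:

$$q(z):=\operatorname{argmin}\{\varphi(y)+z^Ty\mid y\in U\},\qquad z\in K,$$

$$p(\sigma,b):=\operatorname{argmin}\{\varphi(y)\mid y\in U,\ y_i\le b_i\ \ \forall i\in\sigma\},\qquad\sigma\in N(b).$$

Put $v(\sigma,b)=\varphi(p(\sigma,b))$. If $\tau\subset\sigma$, then $v(\tau,b)\le v(\sigma,b)$, and equality implies $p(\tau,b)=p(\sigma,b)$.

We call $\sigma\in N(b)$ *essential at $b$* if $v(\sigma\setminus\{i\},b)<v(\sigma,b)$ for every $i\in\sigma$. These sets are the bases of generalized linear programming (Ref. 9). Let $r(U)$ be the largest cardinality of a set which is essential at some $b$.

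**Lemma 2.1.** For every upper set $U$ the following hold.

1. The map $q$ is Lipschitz on bounded subsets of $K$, and $q(K)=E(U)$.
2. For $\sigma\in N(b)$ we have $p(\sigma,b)=q(z)$ for some $z\in K$ such that $z_i=0$ unless $i\in\sigma$ and $p_i(\sigma,b)=b_i$.
3. For fixed $\sigma$ the set $\{b\mid\sigma\in N(b)\}$ is open, and $p(\sigma,\cdot)$ is continuous on it.
4. Every $\sigma\in N(b)$ contains an essential set $\tau$ with $p(\tau,b)=p(\sigma,b)$. For every essential set $\tau$ and $i\in\tau$ we have $p_i(\tau,b)=b_i$.

**Proof.** A point $y\in U$ equals $q(z)$ if and only if it minimizes over $U$ the linear function with coefficients $\nabla\varphi(y)+z$. These coefficients are positive, so $q(K)\subset E(U)$. If $y\in E(U)$ with weights $\lambda$, then $y=q(t\lambda-\nabla\varphi(y))$ for large $t$.

For $z,z'$ in a bounded set, the points $y=q(z)$ and $y'=q(z')$ lie in a fixed ball. On this ball $\varphi$ is strongly convex, with modulus $\mu>0$ say. Adding the two optimality conditions gives

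$$\mu\|y-y'\|^2\le(\nabla\varphi(y)-\nabla\varphi(y'))^T(y-y')\le(z'-z)^T(y-y'),$$

which proves part 1.

Part 2 is the Kuhn–Tucker theorem (Ref. 2, Theorem 28.2). Indeed, a witness can be moved into $int(U)$ and is then a Slater point.

The set in part 3 is open and convex, and $v(\sigma,\cdot)$ is finite and convex on it, hence continuous. If $b^k\to b$, the points $p(\sigma,b^k)$ are therefore bounded. Each of their limit points is feasible and optimal at $b$, so it equals $p(\sigma,b)$.

For part 4, take a minimal $\tau\subset\sigma$ with $v(\tau,b)=v(\sigma,b)$. The last assertion holds because an inactive constraint of a convex problem can be deleted without changing the optimal value. $\square$

The next proof adapts Wegner's sweeping argument, with $\varphi$ in place of a linear function.

**Lemma 2.2.** If $r(U)\le n$, then every $N(b)$ is $n$-collapsible.

**Proof.** Since $N(b)$ has finitely many faces, it does not change when the entries of $b$ are slightly decreased. For $i\notin\sigma$ the point $p(\sigma,b)$ does not depend on $b_i$. So the equation $p_i(\sigma,b)=b_i$ describes the graph of a continuous function, which is a null set. We may therefore assume that

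$$p_i(\sigma,b)\ne b_i\quad\text{for all }\sigma\in N(b),\ i\notin\sigma.\tag{1}$$

Let $p$ be one of the points $p(\sigma,b)$, and put $A(p)=\{i\mid p_i=b_i\}$ and $T(p)=\{i\mid p_i\le b_i\}$. By (1), every face $\sigma$ with $p(\sigma,b)=p$ satisfies

$$A(p)\subset\sigma\subset T(p).\tag{2}$$

By part 4 of Lemma 2.1, one of these faces is essential, and this face equals $A(p)$. Hence $|A(p)|\le n$ and $p(A(p),b)=p$.

Moving $p$ slightly towards a witness for $A(p)$ yields a witness for $T(p)$. Thus every $\sigma$ satisfying (2) is a face. Since $p$ is feasible for $\sigma$ and optimal for $A(p)$, we have $p(\sigma,b)=p$. The intervals (2) therefore partition $N(b)$.

List the distinct points $p^1,\dots,p^s$ in order of nondecreasing $\varphi$, and let $N_t$ be the union of the first $t$ intervals. Passing to a subset of a face either lowers $v$ or preserves the minimizer, so $N_t$ is a complex. A face of $N_t$ containing $A(p^t)$ has value $\varphi(p^t)$, hence minimizer $p^t$, and so it lies in $T(p^t)$. Thus $N_{t-1}$ arises from $N_t$ by an elementary $n$-collapse. $\square$

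For the converse we use the nerve theorem: a finite union of relatively open convex subsets of $U$ is homotopy equivalent to its nerve (Ref. 10, Corollary 4G.3).

**Lemma 2.3.** If every $N(b)$ is $n$-Leray, then $r(U)\le n$.

**Proof.** Call an open set $W\subset\mathbf R^m$ *good* if $H_j(U\cap W;\mathbf Q)=0$ for all $j\ge n$. For $b\in(\mathbf R\cup\{-\infty\})^m$ put

$$W_b=\{y\mid y_i<b_i\text{ for some }i\}.$$

By the hypothesis and the nerve theorem, each $W_b$ is good. Observe that $W_b\cup W_c=W_{\max(b,c)}$, where the maximum is taken componentwise.

We show by induction on $s$ that $W_{b^1}\cap\dots\cap W_{b^s}$ is good. Put $A=U\cap W_{b^1}$ and $B=U\cap\bigcap_{t\ge2}W_{b^t}$. Then

$$A\cup B=U\cap\bigcap_{t\ge2}W_{\max(b^1,b^t)}.$$

For $j\ge n$, the induction hypothesis shows that the outer terms of the Mayer–Vietoris sequence

$$H_{j+1}(A\cup B)\to H_j(A\cap B)\to H_j(A)\oplus H_j(B)$$

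vanish. This completes the induction.

Next we show that every open set $W$ with $W-K=W$ is good. A cycle in $U\cap W$ has compact support, which is covered by finitely many open orthants $\{y\mid y_i<c_i\ \forall i\}$ contained in $W$. By the distributive law their union is a finite intersection of sets $W_b$. Hence a cycle of degree at least $n$ bounds in $U\cap W$.

Finally, suppose that $\sigma$ is essential at $b$ and $k=|\sigma|>n$. Consider the $k+1$ relatively open convex sets

$$C_0=\{y\in U\mid\varphi(y)<v(\sigma,b)\},\qquad C_i=\{y\in U\mid y_i<b_i\},\quad i\in\sigma.$$

They have no common point. A witness for $\sigma$ lies in all of them except $C_0$. The point $p(\sigma\setminus\{i\},b)$, moved slightly towards this witness, lies in all of them except $C_i$. Their nerve is therefore the boundary of a $k$-simplex, and their union has nonzero homology in degree $k-1\ge n$. But this union has the form $U\cap W$ with $W$ open and $W-K=W$, a contradiction. $\square$

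The number $r(U)$ also bounds the number of variables needed to generate $U$.

**Lemma 2.4.** If $r(U)\le n$, then $U$ is generated by a Lipschitz function $f:\mathbf R^n\to\mathbf R^m$ satisfying (R).

**Proof.** Let $p=q(z)\in E(U)$. For $\epsilon>0$ put $b=p+\epsilon e$, so that $[m]\in N(b)$, and let $p^\epsilon=p([m],b)$. By parts 4 and 2 of Lemma 2.1 we have $p^\epsilon=q(z^\epsilon)$, where $z^\epsilon$ has at most $n$ nonzero entries and $(z^\epsilon)^Tp^\epsilon=(z^\epsilon)^Tb$. The definition of $q$ and the inequality $p^\epsilon\le b$ give

$$\varphi(p^\epsilon)+(z^\epsilon)^Tb\le\varphi(p)+(z^\epsilon)^Tp,\qquad\varphi(p)+z^Tp\le\varphi(p^\epsilon)+z^Tb.$$

Adding these inequalities yields $e^Tz^\epsilon\le e^Tz$. Hence, as $\epsilon\to0$, the vectors $z^\epsilon$ have a limit point $z^0$ with at most $n$ nonzero entries, and $q(z^0)\le p$. Since $p$ is properly efficient, $q(z^0)=p$.

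Thus $E(U)$ is the image under $q$ of finitely many orthants of dimension at most $n$. After rescaling, it is a countable union of sets $g_s(Q_s)$, where $Q_s\subset\mathbf R^n$ is a compact cube and $g_s$ is $1$-Lipschitz. Translate the cubes successively so that the distance between $Q_s$ and $Q_t$ exceeds the diameter of $g_s(Q_s)\cup g_t(Q_t)$ for $s\ne t$. The maps $g_s$ then form a single $1$-Lipschitz map. Extend it to $\mathbf R^n$ by Kirszbraun's theorem and compose with the metric projection onto $U$. The resulting function satisfies $E(U)\subset f(\mathbf R^n)\subset U$.

For $y\in U$ and $\epsilon>0$, the point $p([m],y+\epsilon e)$ belongs to $E(U)$. Hence $y+\epsilon e\in f(\mathbf R^n)+K$, and so $f$ generates $U$. $\square$

We can now prove the main result.

**Theorem 2.1.** For an upper set $U\subset\mathbf R^m$ and an integer $n\ge1$ the following conditions are equivalent.

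- (a) $U$ is generated by a closely $K$-convexlike Lipschitz function on $\mathbf R^n$ satisfying (R).
- (b) $\mathcal H^{n+1}(E(U))=0$.
- (c) $E(U)$ contains no homeomorphic copy of an $(n+1)$-dimensional ball.
- (d) $N(b)$ is $n$-collapsible for every $b\in\mathbf R^m$.
- (e) $N(b)$ is $n$-Leray for every $b\in\mathbf R^m$.

**Proof.** Clearly (a) implies (b). A set with zero $\mathcal H^{n+1}$-measure has topological dimension at most $n$ (Ref. 11, Chapter VII), so (b) implies (c).

Assume (c) and let $\sigma$ be essential at $b$. By part 3 of Lemma 2.1, it is essential at all $b'$ near $b$. The map $(b'_i)_{i\in\sigma}\mapsto p(\sigma,b')$ is continuous and takes values in $E(U)$. By part 4, a coordinate projection is its left inverse. So it embeds a ball of dimension $|\sigma|$ in $E(U)$, and we conclude that $r(U)\le n$.

By Lemma 2.4, the inequality $r(U)\le n$ implies (a). By Lemma 2.2 it implies (d), which implies (e). By Lemma 2.3, (e) implies $r(U)\le n$. $\square$

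Wegner's theorem is recovered by taking for $f_i$ the distances to compact convex sets, on a ball containing them all. For Newton polyhedra the equivalence of (b) and (e) has a known algebraic counterpart. The limit depth of the integral closures of the powers of a monomial ideal is determined by the largest dimension of a compact face (Ref. 12, Lemma 1.5 and Section 3).

If $D\subset\mathbf R^n$ and $f$ is locally Hölder with exponent $\beta\in(0,1]$, then covering $D$ by small cubes shows that

$$\mathcal H^{d+1}(f(D))=0\quad\text{for }d=\lfloor n/\beta\rfloor.\tag{3}$$

In particular $d=n$ for locally Lipschitz functions.

**Corollary 2.1.** Let $D\subset\mathbf R^n$ and let $f$ be closely $K$-convexlike, locally Hölder with exponent $\beta\in(0,1]$, and satisfy (R). Put $d=\lfloor n/\beta\rfloor$ and consider $m\ge d+1$ inequalities $f_i(x)<b_i$ on $D$.

1. If every $d+1$ of them are simultaneously solvable, then all of them are.
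2. Suppose they are split into $d+1$ nonempty groups, and every choice of one inequality from each group is solvable. Then one whole group is solvable.
3. If a fraction $\alpha>0$ of the subsystems of size $d+1$ is solvable, then so is some subsystem of size at least $(1-(1-\alpha)^{1/(d+1)})m$.

**Proof.** By (3), (R) and Theorem 2.1, the complex $N(b)$ is $d$-collapsible. The three assertions hold for the faces of every $d$-collapsible complex (Refs. 13, 14; see also Ref. 7, Section 6). $\square$

The next two examples show that the hypotheses are needed. In both we use the compact convex set

$$S=\{y\in\mathbf R^m\mid e^Ty=0,\ |y_i|\le1\text{ for }i<m\}.$$

Any $m-1$ of the inequalities $y_i<0$ are solvable in $S$, but all $m$ are not.

**Example 2.1.** (The dependence on $\beta$.) A product of $n$ Hilbert–Peano curves maps $[0,1]^n$ onto $[-1,1]^{nk}$ and is Hölder with exponent $1/k$. Take its components as $f_1,\dots,f_{m-1}$, where $m=nk+1$, and put $f_m=-\sum_{i<m}f_i$. The range of $f$ is $S$, so $f$ is $K$-convexlike and satisfies (R). Hence the number $d+1$ is optimal whenever $1/\beta$ is an integer, and continuity alone gives no bound in terms of $n$.

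**Example 2.2.** (Condition (R) cannot be omitted.) On $D=\mathbf R$ let $f_i(x)=\cos(\theta_ix)$ for $i<m$, with rationally independent $\theta_i$, and put $f_m=-\sum_{i<m}f_i$. By Kronecker's theorem $cl(f(D))=S$. Thus $f$ is an analytic, Lipschitz, closely $K$-convexlike function of one variable, and yet the unsolvable system $f_i(x)<0$, $i\in[m]$, has no unsolvable proper subsystem.

One might suspect that a convexlike system can always be replaced by a convex one in a few more variables. This is false already for $n=2$.

**Example 2.3.** (No convex model of bounded dimension.) Identify $[m]$ with the points of a finite projective plane. Let $\rho$ be its rank function, which is submodular. Thus $\rho(T)=|T|$ for $|T|\le1$, $\rho(T)=2$ for the other collinear sets, and $\rho(T)=3$ otherwise. With $\chi$ denoting incidence vectors, put

$$y^T=\frac{\chi_{[m]\setminus T}}{3-\rho(T)},\qquad U=conv\{y^T\mid\rho(T)\le2\}+K,$$

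where the superscript $T$ is an index. If $\sigma$ is collinear, then $y^\sigma$ vanishes on $\sigma$. Otherwise $\sum_{i\in\sigma}y_i\ge1/3$ on $U$. Hence for $b=e/(3m)$ the complex $N(b)$ consists of the collinear sets.

We bound the dimension of $E(U)$ by the usual uncrossing argument. Let $\lambda$ have positive entries and let $\mu>0$ be the minimum of the corresponding linear function on $U$. The set function

$$T\mapsto\sum_{i\notin T}\lambda_i-\mu(3-\rho(T))$$

is submodular and nonnegative. It vanishes at $[m]$ and at the indices of the minimizing generators. Its zeros are closed under union and intersection, and $\rho$ is strictly increasing on them. So a maximal chain of zeros $T_0\subset\dots\subset T_t=[m]$ has $t\le3$.

Every zero $T$ contains $T_0$, and by maximality $T_{j-1}\cup(T\cap T_j)$ equals $T_{j-1}$ or $T_j$. Hence $[m]\setminus T$ is a union of differences $T_j\setminus T_{j-1}$. The minimizing generators thus span a space of dimension at most $3$ and lie in a hyperplane missing the origin. Therefore $E(U)$ is a finite union of polytopes of dimension at most $2$.

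By Theorem 2.1, $U$ is generated by a Lipschitz function $f$ of two variables satisfying (R). Since $U$ is a polyhedron, $U=E(U)+K$, so $f$ is even $K$-convexlike. However, Tancer (Ref. 15, Corollary 1.2) proved that for every $k$ the complex of collinear sets of a sufficiently large plane is not the nerve of convex sets in $\mathbf R^k$. For such a plane, no system of quasiconvex inequalities in $k$ variables has the same solvable subsystems.

We end this section with a class for which continuity suffices, and for which convexlikeness can be checked on $n+1$ components at a time. We use the following case of Ricceri's minimax theorem (Ref. 16; see also Ref. 17, Section 2.2). Let $D$ be compact, $\Delta$ the unit simplex, and $g:D\times\Delta\to\mathbf R$ continuous and affine in the second variable. If every $g(\cdot,\lambda)$ has a unique minimizer, then $\min_D\max_\Delta g=\max_\Delta\min_Dg$.

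**Theorem 2.2.** Let $D\subset\mathbf R^n$ be compact and $f:D\to\mathbf R^m$ continuous. Suppose that $\lambda^Tf$ has a unique minimizer on $D$ for every $\lambda\in\Delta$ with at most $n+1$ nonzero entries. Then the same holds for every $\lambda\in\Delta$, the function $f$ is $K$-convexlike, and every $N(b)$ is $n$-collapsible.

**Proof.** We use induction on the number $s\ge n+2$ of nonzero entries of $\lambda$. The point $\lambda$ lies in the relative interior of a face of $\Delta$ whose relative boundary is a sphere of dimension $s-2\ge n$. On this sphere the minimizer $x(\cdot)$ is unique, hence continuous. Regard the two ends of a chord through $\lambda$ as antipodal. By the Borsuk–Ulam theorem, some such chord has ends $\mu,\nu$ with $x(\mu)=x(\nu)$. This point is the unique minimizer of $\lambda^Tf$.

For $w\in conv(f(D))$, apply the minimax theorem to $\lambda^T(f(x)-w)$. It gives $x\in D$ with $f(x)\le w$, so $f$ is $K$-convexlike.

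Finally, by uniqueness $f$ is injective on the compact set $x(\Delta)$, and $E(U)\subset f(x(\Delta))$. Hence $E(U)$ is homeomorphic to a subset of $\mathbf R^n$, and condition (c) of Theorem 2.1 holds. $\square$

The number $n+1$ cannot be lowered. Take for $D$ the unit sphere of $\mathbf R^n$ and $f_i(x)=a_i^Tx$, where $a_1,\dots,a_{n+1}$ are the vertices of a regular simplex centered at $0$. Every weighted sum of at most $n$ components has a unique minimizer. But $0\in conv(f(D))$ and $0\notin f(D)+K$.

## 3. Farkas type theorems with few multipliers.

In this section $K\subset\mathbf R^m$ is an arbitrary closed convex cone, possibly with empty interior, and $K^*$ is its dual cone. We assume that

$$U:=f(D)+K\text{ is closed and convex},\qquad\mathcal H^{d+1}(f(D))=0\tag{4}$$

for some integer $d\ge1$. By (3), this covers $K$-convexlike Lipschitz functions on compact subsets of $\mathbf R^d$.

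We also assume that $V:=aff(U)$ contains $0$, so that $V$ is a linear subspace containing $K$. Otherwise the point of $V$ nearest to the origin is a multiplier which is constant and positive on $U$. As in Ref. 5, multipliers are sought in $K^*\cap V$.

For a closed convex cone $Q$, let $\Sigma_j(Q)$ be the union of its faces of dimension at most $j$. Put $\Sigma=\Sigma_{d+1}(K^*\cap V)$. A *normal* at $y\in U$ is a nonzero $\lambda\in V$ such that $y$ minimizes $\lambda^T(\cdot)$ over $U$. Every normal belongs to $K^*$.

The next proof uses the covering of singular points of a convex set which goes back to Anderson and Klee (Ref. 18).

**Lemma 3.1.** Under these assumptions, the points all of whose normals belong to $\Sigma$ are dense in the relative boundary of $U$.

**Proof.** Let $l=\dim V$. We may assume that $l\ge d+2$, since otherwise $\Sigma=K^*\cap V$.

Suppose that $y=f(x)+k$, with $k\in K$, has a normal $\lambda\notin\Sigma$. Since $f(x)\in U$, we have $\lambda^Tk=0$. So the face $\Phi=K^*\cap V\cap k^\perp$ contains $\lambda$ and has dimension at least $d+2$. The metric projection $\pi$ onto $K$ maps all of $k-\Phi$ to $k$.

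Fix coordinates in $V$. The convex set $k-\Phi$ meets some rational translate of a coordinate subspace of dimension $l-d-2$. Hence $y\in f(D)+\pi(Q)$, where $Q$ belongs to a fixed countable family of cubes of dimension $l-d-2$.

A set of small diameter $\delta$, multiplied by $Q$, is covered by $O(\delta^{-(l-d-2)})$ sets of diameter $O(\delta)$. Therefore $\mathcal H^{d+1}(f(D))=0$ implies $\mathcal H^{l-1}(f(D)\times Q)=0$. The Lipschitz image $f(D)+\pi(Q)$ is then $\mathcal H^{l-1}$-null as well. Since every nonempty open part of the relative boundary of $U$ has positive $\mathcal H^{l-1}$-measure, the result follows. $\square$

**Theorem 3.1.** Suppose that (4) holds and $0\in V$.

1. For every $w\in V\setminus U$ there is $\lambda\in\Sigma$ with $\inf_{x\in D}\lambda^Tf(x)>\lambda^Tw$.
2. If $0\in U\setminus ri(U)$, then the cone
$$M=\{\lambda\in K^*\cap V\mid\lambda^Tf(x)\ge0\ \ \forall x\in D\}$$
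is nonzero, and each of its elements is a finite sum of elements of $M\cap cl(\Sigma)$.

In particular, if $0\notin f(D)+ri(K)$, then some nonzero $\lambda\in cl(\Sigma)$ satisfies $\lambda^Tf(x)\ge0$ for all $x\in D$.

**Proof.** Choose $a\in U$ and $\delta>0$ such that $U$ contains the ball in $V$ with center $a$ and radius $\delta$.

For part 1 we may translate $f$ so that $w=0$. The segment from $0$ to $a$ meets the relative boundary of $U$ at a point $ta$ with $0<t<1$. By Lemma 3.1 there is a relative boundary point $y$ with $\|y-ta\|<t\delta$ and with a unit normal $\lambda\in\Sigma$. Since $\lambda^T(a-y)\ge\delta$, we obtain

$$(1-t)\lambda^Ty=t\lambda^T(a-y)+\lambda^T(y-ta)>0.$$

Thus $\lambda^Tf(x)\ge\lambda^Ty>0$ on $D$.

In part 2, the cone $M$ is nonzero by the supporting hyperplane theorem, and $\lambda^Ta\ge\delta\|\lambda\|$ on $M$. Hence the convex cone $M'$ generated by $M\cap cl(\Sigma)$ is closed. Suppose that $\mu\in M\setminus M'$. Separate $\mu$ from $M'$ and add a small positive multiple of $a$ to the separating vector. This gives $u\in V$ with

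$$\mu^Tu<0,\qquad\lambda^Tu>0\quad\text{for all }\lambda\in M'\setminus\{0\}.\tag{5}$$

Then $\epsilon u\notin U$ for every $\epsilon>0$. By part 1 there are unit vectors $\lambda_\epsilon\in\Sigma$ with $\lambda_\epsilon^Ty>\epsilon\lambda_\epsilon^Tu$ for all $y\in U$. Taking $y=0$ gives $\lambda_\epsilon^Tu<0$. A limit point $\lambda$ as $\epsilon\to0$ is therefore a unit vector in $M\cap cl(\Sigma)$ with $\lambda^Tu\le0$. This contradicts (5).

The last assertion follows from parts 1 and 2, because $ri(U)\subset f(D)+ri(K)$ (Ref. 5, proof of Theorem 3.2). $\square$

For $K=\mathbf R^m_+$ the set $\Sigma$ is closed and consists of the nonnegative vectors with at most $d+1$ nonzero entries. This restores the second part of the classical theorem.

**Corollary 3.1.** Let $D\subset\mathbf R^n$, let $f$ be locally Lipschitz, and let $f(D)+\mathbf R^m_+$ be closed and convex. If the system $f_i(x)<0$, $i\in[m]$, has no solution, then $\lambda^Tf\ge0$ on $D$ for some nonzero $\lambda\ge0$ with at most $n+1$ nonzero entries.

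By Example 2.2, it is not enough to assume that the closure of $f(D)+\mathbf R^m_+$ is convex.

## 4. Applications to optimization problems: Lagrange multipliers.

Let $C\subset\mathbf R^p$ be a closed convex cone, $F:D\to\mathbf R$ and $G:D\to\mathbf R^p$. We consider the problem

$$v(P):=\inf\{F(x)\mid x\in D,\ G(x)\in-C\}\tag{P}$$

under the generalized Slater condition $0\in ri(G(D)+C)$ of Ref. 5. Put $V'=aff(G(D)+C)$, which is then a linear subspace. The set of Lagrange multipliers is

$$\Lambda=\{\lambda\in C^*\cap V'\mid F(x)+\lambda^TG(x)\ge v(P)\ \ \forall x\in D\}.$$

Under the assumptions below, the existence of a multiplier is known (Ref. 5, Corollary 4.1). The new information is where the multipliers lie.

**Theorem 4.1.** Suppose that $f=(F,G)$ and $K=\mathbf R_+\times C$ satisfy (4), that the generalized Slater condition holds, and that $v(P)$ is finite. Then (P) has an optimal solution, $\Lambda$ is nonempty, and

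$$\Lambda=conv\big(\Lambda\cap cl(\Sigma_d(C^*\cap V'))\big).$$

**Proof.** Subtracting a constant from $F$, we may assume that $v(P)=0$. The set $U=f(D)+K$ contains $(t,0)$ for $t>0$ but not for $t<0$. Since $U$ is closed, it contains $0$, and so (P) has an optimal solution. Moreover $V=\mathbf R\times V'$, so $0\notin ri(U)$ and part 2 of Theorem 3.1 applies, with $K^*\cap V=\mathbf R_+\times(C^*\cap V')$.

If $(0,\lambda)\in M$, then $\lambda\in V'$ is nonnegative on $G(D)+C$. This set is a neighborhood of $0$ in $V'$, so $\lambda=0$. Hence $M$ is the cone generated by $\{1\}\times\Lambda$, and $\Lambda\ne\emptyset$.

A face of $K^*\cap V$ containing a point with positive first coordinate has the form $\mathbf R_+\times\Phi$, where $\Phi$ is a face of $C^*\cap V'$. Consequently $(1,\lambda)\in cl(\Sigma)$ implies $\lambda\in cl(\Sigma_d(C^*\cap V'))$. The decomposition in Theorem 3.1 now writes every element of $\Lambda$ as a convex combination of the required kind. The reverse inclusion holds because $\Lambda$ is convex. $\square$

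**Corollary 4.1.** Let $D\subset\mathbf R^n$, let $(F,G)$ be locally Lipschitz, and let $(F,G)(D)+\mathbf R_+\times C$ be closed and convex. Assume that the generalized Slater condition holds and that $v(P)$ is finite.

1. If $C=\mathbf R^p_+$, then every multiplier is a convex combination of multipliers with at most $n$ nonzero entries. In particular, all but at most $n$ constraints can be deleted without changing $v(P)$.
2. If $C=\mathbf R^s_+\times\{0\}$ and the values of the equality constraints span a space of dimension $k$, then some multiplier has at most $n-k$ nonzero entries for the inequality constraints.
3. If $C$ is the cone of positive semidefinite matrices, then some multiplier has rank $r$ with $r(r+1)/2\le n$.

**Proof.** Apply Theorem 4.1 with $d=n$. In the three cases the faces of $C^*\cap V'$ have dimension $j$, $j+k$ and $r(r+1)/2$, respectively. Here $j$ is the largest number of nonzero inequality entries in the face and $r$ is the largest rank. In each case $\Sigma_n(C^*\cap V')$ is closed. Finally, a multiplier certifies the lower bound $v(P)$ using only the constraints in its support. $\square$

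Part 3 extends the rank bound for linear semidefinite programs (Ref. 19) to nonsmooth convexlike problems. The bound in part 1 is attained by minimizing $-\sum_ix_i$ subject to $x\le0$ on $[-1,1]^n$.

## 5. Conclusions.

For the componentwise order and under condition (R), the least number $n\ge1$ of variables of a Lipschitz function generating a given upper set is determined by the homology of its solvability complexes. Convexlike systems in this class obey Helly's theorem and its colorful and fractional versions with the classical constants, although they need not have convex models of bounded dimension. For general closed convex cones, closedness of $f(D)+K$ yields corresponding bounds on multipliers.

Two questions remain. Theorem 2.1 concerns all right-hand sides $b$ at once, and we do not know which individual complexes arise from convexlike Lipschitz functions of $n$ variables. We also do not know whether the closures in Theorems 3.1 and 4.1 can be omitted for every cone.
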